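# Minimax Learning Time under Byzantine Attacks on Directed Networks, up to Constant Factors and Communication Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how long an agent in a synchronous directed network needs in order to learn an unknown state, one of $m$, when up to $f$ of the $n$ agents are Byzantine. Signals are independent across agents and over time, and the agent may err with probability $\rho\le\min\{1/16,1/m\}$. We take the worst case over all observation models that meet prescribed lower bounds on the agents' Hellinger distances.

We obtain two results.

- For every network and every $f$, we determine the optimal learning time up to a universal constant factor and an additive delay of at most $n$ iterations. Unless the agent is faster on its own, this time is the sum of a cut term and a *burn-in*. The burn-in is the expected time until a Poisson sample of the agents, drawn at rates equal to their informativeness, contains $2f+1$ agents with disjoint paths to the learner. Here the adversary may choose its attack after seeing all signals. If it must choose the faulty agents in advance and cannot see the future, the same formula is accurate within a factor $O(\log(f+2))$.
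- Our optimal rule uses $m^2n^{O(f+1)}$ operations per iteration. When the network and the Hellinger bounds are known, we give a second rule of polynomial complexity. Up to the delay and a factor $O(\gamma^{-3})$, it learns under $f$ faults as fast as any rule can under $f+\lceil\gamma f\rceil$ faults, for any $\gamma\in(0,1]$.

## 1 Introduction

In non-Bayesian learning, introduced by Jadbabaie et al. [2], networked agents receive streams of weakly informative signals and exchange summaries in order to identify the true state. When all agents are reliable, convergence rates and finite-time guarantees are available for many rules [3, 4, 5].

Su and Vaidya [1] initiated the study of this problem with Byzantine agents. They combine cumulative likelihoods with Byzantine consensus, reduce $m$ hypotheses to pairwise comparisons, and prove almost sure learning. They leave two questions open. First, their finite-time analysis covers only $f=0$, where it applies after a time of order $n^{2n}\log(1/\rho)$, and they remark that it does not carry over to $f>0$. Second, they observe that learning need not require consensus, and ask how connectivity trades off against the agents' ability to detect the state.

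Vyavahare et al. [6] showed that the first rule of [1] can succeed without consensus. Mitra et al. [7] proposed a resilient min-rule whose guaranteed asymptotic rate is the divergence of a single agent. Both works give sufficient conditions.

Optimality is known for error exponents in two settings. Ren et al. [8] treat sensors that report to a fusion center. Mallick and Chebolu [9], in the work closest to ours, find the exact exponent for two hypotheses on undirected networks with digital signatures. Their finite-sample bound is a union bound over fault sets. It gives a learning time of order $(f\log n+\log(1/\rho))/\Lambda$, where $\Lambda$ is the exponent. For a single data source, Hellinger distance is known to govern sample complexity [10], and contaminated samples are studied in [11].

An exponent does not say when the error starts to decay. We show that networks with the same amount of information behind their worst cut can have learning times that differ by a factor of order $f$, and we identify the quantity responsible.

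**Contributions:** Fix a non-faulty agent $i$ and two hypotheses, and let $w_j$ be a lower bound on the squared Hellinger distance between them at agent $j$. Let $C$ be the least total weight of other agents that can still reach $i$ after $2f$ agents are deleted. Let $B$ be the expected time until Poisson clocks of rates $w_j$ have rung at $2f+1$ agents with disjoint paths to $i$.

- Against worst-case executions, the minimax learning time is, up to universal constants and a delay of at most $n$,
$$\min\Big\{\frac{\log(1/\rho)}{w_i},\ B+\frac{\log(1/\rho)}{w_i+C}\Big\}$$
(Theorem 1). No connectivity assumption is made, and the lower bound covers all rules. The formula answers the finite-time question of [1] in the minimax sense, and it quantifies the tradeoff between connectivity and detectability. Against a static adversary that cannot see the future, the lower bound loses at most a factor $O(\log(f+2))$, and only in the term $B$ (Theorem 4).
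- For known networks and weights, we give a polynomial-time voting rule that is competitive with the best rule tolerating slightly more faults (Theorem 5).

The main technical step is a concentration inequality that holds uniformly over the complements of the flats of any matroid (Lemma 5). It replaces the logarithm of the number of flats by a term proportional to the expected time for a random sample to span the matroid.

Several ingredients are borrowed. The pairwise reduction and the use of cumulative statistics come from [1]. Simulation across a cut of size $2f$ goes back to Dolev [12]. Comparing two fault explanations on the data they share appears in [9]. Our bounded score is that of Baraud and Birgé [13]. One phase of the proof of Lemma 5 is random contraction in the manner of Karger [14, 15]. The trees of Section 6 are a fractional relative of confluent flows [16].

**Outline:** Section 2 gives the model. Section 3 defines the network parameters and states the main theorem. Section 4 presents and analyzes the first rule, and Section 5 proves the lower bounds. Section 6 presents the polynomial-time rule. Section 7 concludes.

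## 2 Problem Formulation

*Network Model:* The $n$ agents form a directed graph $G(\mathcal V,\mathcal E)$, and $\mathcal I_j$ is the set of incoming neighbors of $j$. The system is synchronous. In iteration $t\ge1$, each agent observes a signal, transmits on its outgoing links, receives on its incoming links, and outputs an estimate $\hat\theta^j_t$. An agent knows $\mathcal V$, $f$, and the sender on each of its incoming links. There are no signatures and no limit on message size. Rules may be randomized.

In an execution, a set $\mathcal F$ of at most $f$ agents is faulty and sends arbitrary, possibly inconsistent, messages. Throughout, we fix one non-faulty agent $i$ and write $W=\mathcal V\setminus\{i\}$.

*Observation Model:* The true state $\theta^*$ lies in a set $\Theta$ of $m\ge2$ hypotheses. Agent $j$ observes $s^j_t\sim\ell_j(\cdot|\theta^*)$ from a finite space, independently over $j$ and $t$, and knows its own likelihoods. Its squared Hellinger distances are
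$$h_j^2(\theta,\theta')=1-\sum_s\sqrt{\ell_j(s|\theta)\,\ell_j(s|\theta')}.$$
A *profile* assigns a weight vector $w\in[0,1/2]^{\mathcal V}$ to each unordered pair $\{\theta,\theta'\}$. A model *meets* the profile if $h_j^2(\theta,\theta')\ge w_j$ for all pairs and agents. Weights may be zero, so an agent may be informative about some pairs only. We write $w(S)=\sum_{j\in S}w_j$, and $\max_w$ denotes a maximum over the weight vectors of all pairs.

*Learning Time:* The rate at which beliefs decay can be changed at will by raising them to a power. We therefore measure when the estimate becomes correct. A rule that maintains beliefs may output its most likely hypothesis.

**Definition 1.** The learning time $T(\rho)$ of a rule on a model is the least $t$ with the following property. For every $\theta^*$, with probability at least $1-\rho$ over the signals and coins, *every* execution with these signals and coins satisfies $\hat\theta^i_{t'}=\theta^*$ for all $t'\ge t$. The minimax learning time of a profile is
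$$T^*(\rho)=\sup_{\text{models meeting the profile}}\ \inf_{\text{rules}}\ T(\rho).$$

Definition 1 lets the faulty set and its messages depend on all signals. We also consider *causal* adversaries. Such an adversary knows $\theta^*$ and picks $\mathcal F$ in advance, possibly at random. Its messages depend only on its own randomness and on the signals and coins drawn so far. We write $T_c(\rho)$ and $T_c^*(\rho)$ when probability $1-\rho$ is required only against each causal adversary. Clearly $T_c\le T$.

We assume $\rho\le1/16$ throughout. Logarithms are natural, $1/0=\infty$, and $K,K_0,K_1\ge1$ denote universal constants.

## 3 Cuts and Random Linkages

### 3.1 Disjoint Paths

For $Z\subseteq W$, let $R(Z)$ be the set of agents of $W\setminus Z$ that have a path to $i$ in $G-Z$. For $S\subseteq W$, let $\kappa(S)$ be the largest number of paths from distinct agents of $S$ to $i$ that are disjoint except at $i$. By Menger's theorem,
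$$\kappa(S)=\min\{|Z|:\ Z\subseteq W,\ S\cap R(Z)=\emptyset\}.\tag{1}$$
The function $\kappa$ is the rank function of a matroid on $W$, called a gammoid [17].

In any matroid, the closure $\mathrm{cl}(S)$ consists of the elements whose addition does not raise the rank of $S$. It has the same rank as $S$. A *flat* is a set equal to its closure, and we call the complement of a flat *open*. Define
$$R^\circ(S)=W\setminus\mathrm{cl}(S)=\{j\in W:\ \kappa(S\cup\{j\})>\kappa(S)\}.$$

**Lemma 1.** *Let $Z\subseteq W$.*

*(a) $R^\circ(Z)\subseteq R(Z)$, and $R^\circ(Z)$ is computable in polynomial time from $Z$ and the lists $\mathcal I_j$, $j\in R(Z)\cup\{i\}$.*

*(b) $R^\circ(Z)\supseteq R(Z')$ for some $Z'$ with $|Z'|=\kappa(Z)$.*

*Proof.* In a system of disjoint paths from $Z\cup\{j\}$ to $i$, shorten each path that meets $Z$ so that it starts at its last vertex in $Z$. If $j\notin R(Z)$, all paths now start in $Z$, so $j\in\mathrm{cl}(Z)$. In any case, the shortened paths use only links entering $R(Z)\cup\{i\}$. Hence $\kappa(Z)$ and $\kappa(Z\cup\{j\})$ can be found by maximum flow on these links. For (b), apply (1) to $\mathrm{cl}(Z)$. ∎

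### 3.2 Network Parameters and the Main Theorem

Fix a weight vector $w$. Give each $j\in W$ an independent Poisson clock of rate $w_j$, and let $\Pi(u)$ be the set of agents whose clocks have rung by time $u$. Define
$$\tau=\inf\{u:\ \kappa(\Pi(u))\ge2f+1\},\qquad B=\mathbb E[\tau],$$
$$C_k=\min_{|Z|\le k}w(R(Z)),\qquad C=C_{2f},\qquad \sigma=\min_{|Z|\le2f}\frac{w(R(Z))}{2f+1-|Z|}.$$
If $C=0$, then $B=\infty$ and $\sigma=0$.

By max-flow min-cut, $\sigma$ is the largest $c$ for which a flow of value $(2f+1)c$ can reach $i$ when each $j\in W$ has supply $w_j$ and capacity $c$. So $\sigma$ is computable by linear programming.

**Lemma 2.** *For $u>0$, we have $\mathbb P(\tau>u)\ge\max\{e^{-uC},\,1-u/B\}$. If $C>0$, then*
$$\frac1C\le B\le\frac{2f+1}{C},\qquad \frac1{2\sigma}\le B\le\frac{1+\log(2f+1)}{\sigma}.$$

*Proof.* By (1), $\kappa(\Pi(u))\le|Z|+|\Pi(u)\cap R(Z)|$ for every $Z$. For $Z$ attaining $C$, this gives $\mathbb P(\tau>u)\ge e^{-uC}$. For $Z$ attaining $\sigma$, Markov's inequality gives $\mathbb P(\tau\le u)\le u\sigma$. Integrating yields both lower bounds on $B$.

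In disjoint time intervals of length $u$, the agents that ring reach rank $2f+1$ independently, each time with probability $\mathbb P(\tau\le u)$. Hence $\mathbb P(\tau\le u)\le u/B$.

While $\kappa(\Pi(u))=k\le2f$, the rank increases at rate $w(R^\circ(\Pi(u)))$. By Lemma 1(b), this rate is at least $\max\{C,(2f+1-k)\sigma\}$. Summing the expected waiting times gives the upper bounds. ∎

For $L>0$, put
$$\Psi(w,L)=\min\Big\{\frac L{w_i},\ B+\frac L{w_i+C}\Big\}.$$

**Theorem 1.** *For every directed network, every $f$, every profile and every $\rho\le1/16$,*
$$\frac1{20}\max_w\Psi\Big(w,\log\frac1\rho\Big)\ \le\ T^*(\rho)\ \le\ K\max_w\Psi\Big(w,\log\frac m\rho\Big)+n.$$
*If all pairs have the same weight vector, the lower bound holds with $\log(m/\rho)$ in place of $\log(1/\rho)$.*

Since $\Psi(w,2L)\le2\Psi(w,L)$, the bounds match up to a constant factor and the delay for every profile once $\rho\le1/m$. The upper bound follows from Theorem 2 and the lower bound from Theorem 3.

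**Remark 1.** The cut value $C$ does not determine $B$. Let $f\ge1$ and $w_i=0$, let every other agent have a link to $i$, and let $h>0$ be sufficiently small. Each of the following networks has $C=h$.

| Other agents | Order of $B$ |
|---|---|
| $2f$ of weight $1/2$ and one of weight $h$ | $1/h$ |
| $2f+1$ of weight $h$ | $\log(f+1)/h$ |
| $4f$ of weight $h/(2f)$ | $f/h$ |

**Remark 2.** Suppose that $G$ is $(2f+1)$-connected, $n\ge3f+2$, and all weights equal $h$. Then $w_i+C=(n-2f)h$ and $B=h^{-1}\sum_{k=n-1-2f}^{n-1}1/k$. Up to the delay, the learning time is therefore of order
$$\frac{f+\log(m/\rho)}{nh}.$$
Every such network, however sparse, matches the complete graph in this sense.

## 4 Certified Pairwise Learning (CPL)

### 4.1 The Learning Rule

For each ordered pair of hypotheses, agent $j$ keeps the cumulative score
$$X^j_t(\theta,\theta')=\sum_{u=1}^t\xi^j_u(\theta,\theta'),\qquad 
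\xi^j_u(\theta,\theta')=\frac{\sqrt{\ell_j(s^j_u|\theta)}-\sqrt{\ell_j(s^j_u|\theta')}}{\sqrt{\ell_j(s^j_u|\theta)}+\sqrt{\ell_j(s^j_u|\theta')}},$$
with $0/0=0$. Scores are antisymmetric in $(\theta,\theta')$. When the pair is clear, we write $X_t(S)=\sum_{j\in S}X^j_t$. The *record* of $j$ at time $t$ consists of $\mathcal I_j$ and all its scores $X^j_t$.

Agent $i$ labels each unordered pair in advance as *pooled* or *solo*. For $Z\subseteq W$, define
$$\Lambda_t^Z(\theta,\theta')=\begin{cases}X^i_t(\theta,\theta')+\sum_{j\in R^\circ(Z)}X^j_t(\theta,\theta')&\text{for a pooled pair,}\\ X^i_t(\theta,\theta')&\text{for a solo pair.}\end{cases}$$
A *guess* is a set $H\subseteq W$ with $|H|\le f$.

**Algorithm 1 (CPL).** For each $t\ge1$, the following runs during iterations $t,\dots,t+n-1$.

1. For each guess $H$, every agent keeps a table with one slot per agent. Its own slot holds its record at time $t$. The other slots start empty.
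2. In each iteration, every agent transmits its tables. It merges into its $H$-table the $H$-tables received from neighbors outside $H$, leaving its own slot unchanged. A slot that has been offered two different records, or a conflict mark, holds a conflict mark from then on. Malformed entries are ignored.
3. At the end, agent $i$ says that $H$ *certifies* $\theta$ if its $H$-table has no conflict mark and the following holds for every guess $H'$, with $Z=H\cup H'$.
   - The backward search from $i$ along the neighbor lists in the $H$-table, never entering $Z$, meets no empty slot.
   - The value $\Lambda^Z_t(\theta,\theta')$, computed from the records found by this search as in Lemma 1(a), is positive for all $\theta'\ne\theta$.
4. Agent $i$ outputs as $\hat\theta^i_{t+n-1}$ a certified hypothesis, or a default value if there is none.

The rule takes $m^2n^{2f+O(1)}$ arithmetic operations per agent per iteration. Apart from the labels, it uses no knowledge of the topology or of other agents' likelihoods.

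**Lemma 3.** *Suppose that $\Lambda_t^Z(\theta^*,\theta)>0$ for all $\theta\ne\theta^*$ and all $|Z|\le2f$. Then $\hat\theta^i_{t+n-1}=\theta^*$ in every execution.*

*Proof.* Under the guess $H=\mathcal F$, non-faulty agents ignore all faulty messages. So the table of $i$ has no conflict mark and holds the true record of every agent in $R(\mathcal F)$. Hence $\mathcal F$ certifies $\theta^*$.

Suppose that some $H$ certifies $\theta\ne\theta^*$, and take $Z=H\cup\mathcal F$. Each $j\in R(Z)$ has a path to $i$ through non-faulty agents outside $H$. So slot $j$ of the $H$-table holds either the true record or a conflict mark, and the latter is excluded. By induction along the search, the search finds exactly $R(Z)$ and reads only true records. By Lemma 1(a), it computes the true value $\Lambda^Z_t(\theta,\theta^*)=-\Lambda^Z_t(\theta^*,\theta)<0$. This is a contradiction. ∎

The hypothesis of Lemma 3 concerns the signals only. This removes the dependence between the signals and the effective network that obstructs the finite-time analysis in [1].

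### 4.2 Convergence Results

Fix $\theta\ne\theta^*$ with weight vector $w$. Write $\xi^j_u=\xi^j_u(\theta^*,\theta)$ and $\nu_j=\mathbb E[\xi^j_u]$.

**Lemma 4.** *We have $\nu_j\ge w_j/2$, and*
$$|\xi^j_u|\le1,\qquad\mathbb E[\xi^j_u]=\nu_j,\qquad\mathbb E[(\xi^j_u)^2]\le2\nu_j.\tag{2}$$
*Moreover, for every $Q\subseteq\mathcal V$,*
$$\mathbb P(\exists\,t'\ge t:\ X_{t'}(Q)\le0)\le e^{-t\,w(Q)/16}.\tag{3}$$

*Proof.* Put $a=\sqrt{\ell_j(s|\theta^*)}$ and $b=\sqrt{\ell_j(s|\theta)}$, and sum over the signals with $a+b>0$. Since $\sum(a^2-b^2)=0$,
$$\nu_j=\sum\Big(\frac{a^2(a-b)}{a+b}-\frac{a^2-b^2}4\Big)=\sum(a-b)^2\frac{3a+b}{4(a+b)}\ge\frac{h_j^2}2.$$
Also $\mathbb E[(\xi^j_u)^2]=\sum(a-b)^2a^2/(a+b)^2\le2\nu_j$, because $2a^2\le(3a+b)(a+b)$.

From $e^{-x}\le1-x+x^2$ on $[-1,1]$, we get $\mathbb E[e^{-\xi^j_u/4}]\le1-\nu_j/8\le e^{-w_j/16}$. So $e^{-X_t(Q)/4}$ is a nonnegative supermartingale, and its maximal inequality gives (3). ∎

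The next lemma is the key to the upper bound. It holds for every matroid, and we prove it after the theorem.

**Lemma 5.** *Let $M$ be a matroid of rank at most $r$ on a finite set $E$, where $r\ge1$. Let $\xi^j_u$, for $j\in E$ and $u\ge1$, be independent and satisfy (2). Let $b\in(0,\infty]$ be an upper bound on the expected time for Poisson clocks of rates $\nu_j$ to span $M$. Then for every $\alpha>0$ and every integer $t\ge1$,*
$$\mathbb P\Big(\max_{t'\le2t}\ \max_{R\text{ open},\ \nu(R)\le\alpha}|X_{t'}(R)-t'\nu(R)|\ge\frac{t\alpha}4\Big)\le\exp\Big(K_1\min\{1+b\alpha,\,r\}-\frac{t\alpha}{K_1}\Big).$$

**Theorem 2.** *Let $L=\log(m/\rho)$. On every model meeting the profile, CPL satisfies $T(\rho)\le n+K\max_w t_w$, where*
$$t_w=\begin{cases}\min\Big\{B,\dfrac{2f+1}{w_i+C}\Big\}+\dfrac L{w_i+C}&\text{for a pooled pair,}\\[2mm] L/w_i&\text{for a solo pair.}\end{cases}$$
*In particular, giving each pair its better label yields the upper bound of Theorem 1.*

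*Proof.* By Lemma 3 and a union bound over $\theta\ne\theta^*$, it suffices to show that for each integer $t\ge Kt_w$,
$$\mathbb P\big(\exists\,t'\ge t,\ \exists\,|Z|\le2f:\ \Lambda^Z_{t'}(\theta^*,\theta)\le0\big)\le e^{-L}.\tag{4}$$
For a solo pair, this follows from (3).

For a pooled pair, put $\Gamma=w_i+C$, which we may assume positive. Put $r=2f+1$ and $\beta=\min\{B,r/\Gamma\}$. Lemma 2 gives $\beta\Gamma\ge1$.

Let $M$ be the matroid on $W$ with rank function $\min\{\kappa,r\}$. For $|Z|\le2f$, the set $R^\circ(Z)$ is open in $M$. Since $\nu\ge w/2$, we may take $b=2B$ in Lemma 5. By Lemma 1(b),
$$a(Z):=\nu_i+\nu(R^\circ(Z))\ge\Gamma/2.$$

Suppose that $\Lambda^Z_{t'}\le0$ with $t'\ge t$. Choose integers $k,l\ge0$ such that $\alpha=2^k\Gamma$ satisfies $\alpha/2\le a(Z)\le\alpha$, and $2^lt\le t'\le2^{l+1}t$. The mean of $\Lambda^Z_{t'}$ is $t'a(Z)\ge2^lt\alpha/2$. So one of $X^i_{t'}$ and $X_{t'}(R^\circ(Z))$ deviates from its mean by at least $2^lt\alpha/4$.

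Apply Lemma 5 to $M$ and to the rank-one matroid on $\{i\}$. Since $\min\{1+2B\alpha,r\}\le3\beta\alpha$, the probability of such a deviation, for given $k$ and $l$, is at most
$$2\exp\big(3K_1\beta\alpha-2^lt\alpha/K_1\big).$$
If $t\ge6K_1^2\beta$, this is at most $2\exp(-2^{k+l}x)$, where $x=t\Gamma/(2K_1)\ge3$. Using $2^{k+l}\ge1+k+l$, the sum over $k$ and $l$ is at most $3e^{-x}$. If also $t\ge4K_1L/\Gamma$, then $3e^{-x}\le3e^{-2L}\le e^{-L}$. This proves (4). ∎

We now prove the key lemma. We use the standard consequence of Dudley's entropy bound and the covering bound for VC classes [18]. If a family $\mathcal A$ of subsets of a finite set has VC dimension at most $d$, and the $\epsilon_k$ are independent uniform signs, then for all real $a_k$,
$$\mathbb E\max_{A\in\mathcal A}\Big|\sum_{k\in A}\epsilon_ka_k\Big|\le K_0\Big((d+1)\sum_ka_k^2\Big)^{1/2}.\tag{5}$$

*Proof of Lemma 5.* Put $d=\min\{16b\alpha,r\}$. The *corank* of $S\subseteq E$ is $\mathrm{rank}(E)-\mathrm{rank}(S)$. Write $U(S)=E\setminus\mathrm{cl}(S)$. Call $S$ *good* if its corank is at most $d$ and $\nu(U(S))\le2\alpha$. We first trap each light open set inside $U(S)$ for a random good $S$, and then prove concentration inside $U(S)$.

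*Step 1: a random container.* We construct a random set $S$, independent of the $\xi^j_u$, such that
$$\mathbb P\big(S\text{ is good and }R\subseteq U(S)\big)\ge\tfrac12e^{-d}\quad\text{for every open }R\text{ with }\nu(R)\le\alpha.\tag{6}$$
The construction has two phases and does not depend on $R$.

- If $d=r$, start with $S=\emptyset$. Otherwise, start with the set $S$ of elements whose clocks ring by time $4b$.
- While $\nu(U(S))>2\alpha$, add to $S$ an element of $U(S)$ drawn with probability proportional to $\nu$.

Fix $R$, and consider the first phase when $d=16b\alpha<r$. By Markov's inequality, $S$ fails to span with probability at most $1/4$, and $|S\cap R|>d$ with probability at most $1/4$. So with probability at least $1/2$, the set $S\setminus R$ has corank at most $d$. This last event depends only on the clocks outside $R$. It is therefore independent of the event $S\cap R=\emptyset$, which has probability at least $e^{-4b\alpha}=e^{-d/4}$.

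Thus, with probability at least $\frac12e^{-d/4}$, the first phase ends with $S$ disjoint from $R$ and of corank at most $d$. When $d=r$, this holds surely.

As long as $S$ is disjoint from $R$, we have $R\subseteq U(S)$, because $E\setminus R$ is a flat. Each draw of the second phase avoids $R$ with probability at least $1/2$, and lowers the corank by one. So there are at most $d$ draws. The probability in (6) is therefore at least $\frac12e^{-d/4}2^{-d}\ge\frac12e^{-d}$.

*Step 2: concentration inside a container.* Fix a good $S$, and let $\mathcal A$ be the family of open subsets of $U=U(S)$. Suppose that $\mathcal A$ shatters $J\subseteq U$. Then for each $j\in J$, some flat contains $S\cup(J\setminus\{j\})$ but not $j$. Hence $\mathrm{rank}(S\cup J)=\mathrm{rank}(S)+|J|$, and so $|J|\le d$. Thus $\mathcal A$ has VC dimension at most $d$, and so does the family of sets $R\times\{1,\dots,2t\}$ with $R\in\mathcal A$.

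Put
$$Y_{t'}=\max_{R\in\mathcal A}|X_{t'}(R)-t'\nu(R)|,\qquad V=\sum_{j\in U}\sum_{u\le2t}(\xi^j_u)^2.$$
By (2), $\mathbb E[V]\le8t\alpha$. Let $\lambda=1/384$. We symmetrize, and then apply (5) and the bounded differences inequality conditionally on the $\xi^j_u$. This gives
$$\begin{aligned}\mathbb E\,e^{\lambda Y_{2t}}&\le\mathbb E\exp\Big(2\lambda\max_{R\in\mathcal A}\Big|\sum_{j\in R}\sum_{u\le2t}\epsilon^j_u\xi^j_u\Big|\Big)\\&\le\mathbb E\exp\big(2\lambda K_0\sqrt{(d+1)V}+2\lambda^2V\big)\\&\le e^{K_0^2(d+1)}\,\mathbb E\,e^{3\lambda^2V}\ \le\ \exp\big(K_0^2(d+1)+48\lambda^2t\alpha\big).\end{aligned}$$
The last step uses independence and $e^x\le1+2x$ on $[0,1]$. Since $e^{\lambda Y_{t'}}$ is a submartingale, Doob's inequality yields
$$\mathbb P\Big(\max_{t'\le2t}Y_{t'}\ge\frac{t\alpha}4\Big)\le\exp\Big(K_0^2(d+1)-\frac{t\alpha}{3072}\Big).\tag{7}$$

*Step 3: averaging.* Let $p$ be the probability in the lemma. For each outcome of the $\xi^j_u$ in that event, fix an open set $R$ that witnesses it. By (6), with conditional probability at least $\frac12e^{-d}$, the set $S$ is good and $R\subseteq U(S)$. In that case the event in (7) occurs for $S$. Conditioning on $S$ instead, we obtain
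$$\tfrac12e^{-d}\,p\le\exp\big(K_0^2(d+1)-t\alpha/3072\big).$$
Since $d+1\le16\min\{1+b\alpha,r\}$, the lemma follows. ∎

**Remark 3.** With all pairs pooled, CPL needs no knowledge of the topology, the profile or $\rho$. It then learns in time $n+O\big(\max_w(f+\log(m/\rho))/(w_i+C)\big)$, with no factor $\log n$.

## 5 Lower Bounds

Both lower bounds use the classical simulation across a cut [12].

**Lemma 6.** *Let $Z$ be the disjoint union of $F,F'\subseteq W$, with $|F|,|F'|\le f$. Let $x$ and $y$ be signal arrays that agree on $R(Z)\cup\{i\}$. For any rule and any coins, there is an execution with signals $x$ and faulty set $F$, and another with signals $y$ and faulty set $F'$, in which $i$ has the same view. The faulty messages of iteration $t$ depend only on $x$, $y$ and the coins up to iteration $t$.*

*Proof.* Build the two executions together, one iteration at a time. Each agent of $Z$ is non-faulty in exactly one of them. Let it send the same messages in the other. Every incoming neighbor of an agent in $R(Z)\cup\{i\}$ lies in $R(Z)\cup\{i\}\cup Z$. By induction, all agents of $R(Z)\cup\{i\}$ have the same view in both executions. ∎

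### 5.1 Worst-Case Executions

**Theorem 3.** *Let $\Theta'\subseteq\Theta$ consist of $k\ge2$ hypotheses, all pairs of which have the same weight vector $w$. There is a model meeting the profile on which every rule has $T(\rho)\ge\Psi(w,\log(k/\rho))/20$.*

Taking $k=2$, or $\Theta'=\Theta$, gives the lower bounds of Theorem 1.

*Proof.* Under a state outside $\Theta'$, every signal is a special symbol naming that state. Under $\theta\in\Theta'$, the signal of agent $j$ *flags* each $a\in\Theta'\setminus\{\theta\}$ independently with probability $1-e^{-2w_j}$, and never flags $\theta$. Two states of $\Theta'$ then have $h_j^2=1-e^{-2w_j}\ge w_j$, and all other pairs have $h_j^2=1$. So the model meets the profile.

Let $t=T(\rho)$ be finite. Write the signals up to time $t$ as $x=(x_a)_{a\in\Theta'}$, where $x_a$ lists the flags on $a$. Let $S_a$ be the set of agents that have flagged $a$. Call $a$ *hidden* if $i\notin S_a$ and $\kappa(S_a)\le2f$, and let $N(x)$ be the set of hidden hypotheses. The true state is always hidden. Each other state of $\Theta'$ is hidden independently with probability
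$$q=e^{-2tw_i}\,\mathbb P(\tau>2t).$$

Fix the coins. Let $e(\theta,x)$ be the indicator that some execution with signals $x$ has $\hat\theta^i_t\ne\theta$. Suppose that $\mathbb P_\theta(x)>0$ and $a\in N(x)\setminus\{\theta\}$, and let $x'$ be $x$ with $x_\theta$ and $x_a$ exchanged. Then $\mathbb P_a(x')=\mathbb P_\theta(x)$ and $N(x')=N(x)$. The arrays $x$ and $x'$ differ only at the agents of $S_a$. So (1) and Lemma 6 give
$$e(\theta,x)+e(a,x')\ge1.$$
The map $(\theta,x,a)\mapsto(a,x',\theta)$ is an involution that preserves the weight $\mathbb P_\theta(x)/\big(k(|N(x)|-1)\big)$. Summing with these weights and averaging over the coins, we get
$$2\rho\ge\mathbb P(|N(x)|\ge2)=1-(1-q)^{k-1}.$$
Hence $(k-1)q\le-\log(1-2\rho)\le4\rho$. Put $L=\log(k/\rho)$. Since $k/\rho\ge32$, it follows that
$$2q\le16\rho/k\le e^{-L/5}.$$

By Lemma 2, $q\ge e^{-2t(w_i+C)}$, so $t\ge L/(10(w_i+C))$. If $t\le B/4$, Lemma 2 also gives $2q\ge e^{-2tw_i}$, so $t\ge L/(10w_i)$. Therefore
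$$\Psi(w,L)\le\min\{L/w_i,\,B\}+L/(w_i+C)\le20t.\qquad∎$$

### 5.2 Causal Adversaries

Let $\Psi_c$ be $\Psi$ with $B$ replaced by $1/\sigma$. By Lemma 2, $\Psi\le(1+\log(2f+1))\,\Psi_c$.

**Theorem 4.** *Let $L=\log(1/\rho)$.*

*(a) Consider any model and any pair with $w_j:=h_j^2(\theta,\theta')\le1/2$ for all $j$. Every rule has $T_c(\rho)\ge L/(8(w_i+C))$.*

*(b) For every profile, $T_c^*(\rho)\ge\max_w\Psi_c(w,L)/24$.*

*Proof.* Let $t=T_c(\rho)$ be finite.

(a) Let $Z$ attain $C$, and split it as in Lemma 6. Under $\theta$, the array $x$ is real, and the adversary $F$ draws $y$ outside $R(Z)\cup\{i\}$ from the law under $\theta'$. Under $\theta'$, the array $y$ is real, and $F'$ draws $x$ outside $R(Z)\cup\{i\}$ from the law under $\theta$. Both attacks are causal.

In both, the view of $i$ is the same randomized function of the signals of $R(Z)\cup\{i\}$. Let $P$ and $P'$ be the two laws of these signals up to time $t$. By the Cauchy–Schwarz inequality,
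$$2\rho\ge\sum\min\{P,P'\}\ge\tfrac12\Big(\sum\sqrt{PP'}\Big)^2=\tfrac12\prod_{j\in R(Z)\cup\{i\}}(1-w_j)^{2t}\ge\tfrac12e^{-4t(w_i+C)}.$$
The claim follows because $4\rho\le e^{-L/2}$.

(b) Fix a pair. Under $\theta$, agent $j$ sees a flag with probability $1-e^{-4w_j}$ and a blank otherwise. Under $\theta'$, it always sees a blank. Other states reveal themselves. This model meets the profile, since $h_j^2(\theta,\theta')=1-e^{-2w_j}$.

Given $|Z|\le2f$, split $Z$ into $F$ and $F'$ with $|F|=\min\{f,|Z|\}$. Put $g=f-|F'|$, so that $g+1\ge(2f+1-|Z|)/2$. Let $x$ have the law under $\theta$ for $t$ iterations. Let $y$ equal $x$ on $R(Z)\cup\{i\}$ and be blank elsewhere. Let $S$ be the set of agents of $R(Z)$ with a flag in $x$, and let $\mathcal D$ be the event that $i$ has no flag and $|S|\le g$.

Under $\theta$, the array $x$ is real, and $F$ attacks as in Lemma 6. Under $\theta'$, the adversary draws $x$ privately in advance. If $\mathcal D$ occurs, it corrupts $F'\cup S$. The agents of $S$ then follow the rule with the signals $x$, and $F'$ attacks as in Lemma 6. Otherwise it corrupts nobody. Both attacks are causal, and on $\mathcal D$ they give $i$ the same view. Hence
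$$2\rho\ge e^{-4tw_i}\,\mathbb P(|S|\le g).$$

If $Z$ attains $C$, then $\mathbb P(S=\emptyset)=e^{-4tC}$, so $t\ge L/(8(w_i+C))$. If $Z$ attains $\sigma$, Markov's inequality gives $\mathbb P(|S|>g)\le8t\sigma$. So either $t\ge1/(16\sigma)$ or $t\ge L/(8w_i)$. Together these give $\Psi_c(w,L)\le24t$. ∎

**Remark 4.** The burn-in lower bounds concern the worst model meeting a profile, whereas part (a) concerns each model. By (a) and Remark 3, once $\log(1/\rho)\ge f+\log m$, CPL is optimal up to constants and the delay on *every* model with all $h_j^2\le1/2$, even against causal adversaries.

**Remark 5.** Our hard models have zero probabilities, which [1] excludes. This is inessential. Mix each likelihood with an $\epsilon$ fraction of the uniform law. The law of the first $t$ iterations changes by at most $nt\epsilon$ in total variation. The profile is still met for small $\epsilon$, since $h_j^2>w_j$ whenever $w_j>0$. Letting $\epsilon\to0$ gives the same minimax bounds over models with full support.

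## 6 A Modified Rule with Polynomial Complexity

CPL enumerates fault sets. We now avoid this, assuming that $G$ and a rational profile are known. Fix $\gamma\in(0,1]$ and put
$$\Delta=\lceil\gamma f\rceil,\qquad k=2f+\Delta,\qquad r=k+1,\qquad g=\Delta+1,\qquad\varepsilon=g/r,\qquad N=2f+g/3.$$
Note that $\varepsilon\ge\gamma/3$.

A *committee* is a set $Q\subseteq W$ such that $Q\cup\{i\}$ is spanned by a tree directed towards $i$. For a pair with $C_k>0$, call $Q$ *heavy* if $w(Q)\ge\varepsilon C_k/(2r)$.

**Lemma 7.** *If $C_k>0$, one can find in polynomial time at most $n$ heavy committees and weights $y_Q\ge0$ such that $\sum_Qy_Q=N$ and $\sum_{Q\ni v}y_Q\le1$ for all $v\in W$.*

*Proof.* Given lengths $x_v\ge0$ with $x(W)\le N$, we find a heavy committee with $x(Q)<1$. Put $\eta=\varepsilon/2$, so that $N<r(1-\eta)$. Let $d(v)$ be the least total length of the vertices other than $i$ on a path from $v$ to $i$, with $d(i)=0$.

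For $u\in[0,1-\eta]$, let $Z_u=\{v\in W:\ d(v)-x_v\le u<d(v)\}$. The average of $|Z_u|$ over $u$ is at most $N/(1-\eta)<r$. So $|Z_u|\le k$ for some $u$. On any path to $i$, the last vertex with $d>u$, if there is one, lies in $Z_u$. Hence $R(Z_u)$ is contained in $A=\{v\in W:d(v)\le1-\eta\}$, and $w(A)\ge C_k$.

List $A$ as $v_1,v_2,\dots$ in depth-first preorder of a shortest-path tree rooted at $i$. Group the $v_a$ by the value of $\lfloor(x_{v_1}+\dots+x_{v_a})/\eta\rfloor$. There are at most $N/\eta+1\le r/\eta$ groups, so some group has weight at least $\eta C_k/r$.

Let $Q$ be this group together with the tree path from its first member to $i$, excluding $i$. In a preorder interval, every ancestor of a member either is a member or is an ancestor of the first member. So $Q$ is a heavy committee. The path has length at most $1-\eta$, and the other members have total length less than $\eta$. Thus $x(Q)<1$.

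It follows that the polytope $\{x\ge0:\ x(W)\le N,\ x(Q)\ge1\text{ for all heavy }Q\}$ is empty, and we have a polynomial separation procedure for it. The ellipsoid method [19] produces polynomially many heavy committees whose constraints already make it empty. By duality, the packing program on these committees has value greater than $N$. Take a basic optimal solution and scale it down. ∎

**Algorithm 2 (Committee Learning).** For each $t\ge1$:

1. For each pooled pair $\{\theta,\theta'\}$, each committee $Q$ of Lemma 7 adds its members' scores $X^j_t(\theta,\theta')$ along its tree. A member at depth $d$ sends its partial sum in iteration $t+n-d$. Missing values count as zero.
2. The committee votes for $\theta$ if the total received by $i$ is positive, and for $\theta'$ if it is negative. A hypothesis wins the pair if its votes have total weight $\sum y_Q>N/2$.
3. A solo pair is decided by the sign of $X^i_t$.
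4. Agent $i$ outputs as $\hat\theta^i_{t+n-1}$ the hypothesis that wins all its pairs, or a default value if there is none.

For the learner $i$, each link carries at most $m^2n$ numbers per iteration, and all computation is polynomial in $n$ and $m$.

We use Finner's inequality [20]. Suppose that the functions $\phi_Q\ge0$ depend on subsets $Q$ of a family of independent variables, and that $\sum_{Q\ni v}y_Q\le1$ for all $v$. Then $\mathbb E\prod_Q\phi_Q^{y_Q}\le\prod_Q(\mathbb E\phi_Q)^{y_Q}$.

**Theorem 5.** *Let $L=\log(m/\rho)$. With the better label for each pair, Algorithm 2 satisfies, on every model meeting the profile,*
$$T(\rho)\le n+192\max_w\min\Big\{\frac L{w_i},\ \frac{r+L}{\varepsilon^2C_k}\Big\}.$$
*If $\rho\le1/m$, the right side is at most $n+K\gamma^{-3}T_c^*(\rho)$, where $T_c^*$ is taken for $f+\Delta$ faults.*

*Proof.* Solo pairs are covered by (3). For a pooled pair $\{\theta^*,\theta\}$, let $Y$ be the total weight of the committees with $X_{t'}(Q)\le0$ for some $t'\ge t$. In any execution, the committees containing a faulty agent have total weight at most $f$. So if $Y<g/6$, the votes for $\theta^*$ weigh more than $N-f-g/6=N/2$ at all times $t'\ge t$.

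By (3), each committee is counted in $Y$ with probability at most $p=\exp(-t\varepsilon C_k/(32r))$. For $t\ge192(r+L)/(\varepsilon^2C_k)$,
$$\lambda:=\log\frac\varepsilon p\ \ge\ \frac6\varepsilon-\log\frac1\varepsilon+\frac{6L}g\ \ge\ 6+\frac{6L}g.$$
Finner's inequality gives $\mathbb E\,e^{\lambda Y}\le(1+pe^\lambda)^N\le e^{\varepsilon N}\le e^g$. Hence $\mathbb P(Y\ge g/6)\le e^{g-\lambda g/6}\le e^{-L}$. A union bound over $\theta$ proves the first claim.

Let $\sigma'$, $C'$ and $\Psi_c'$ be the parameters for $f+\Delta$ faults. The set attaining $C_k$ shows that $C'\le C_k$ and $\sigma'\le C_k/g$. So $r/C_k\le1/(\varepsilon\sigma')$. If $w_i\ge C_k$, then $L/w_i\le2L/(w_i+C')$. Otherwise $L/C_k\le2L/(w_i+C')$. In both cases, the minimum in the theorem is at most $2\varepsilon^{-3}\Psi'_c(w,L)$. Since $L\le2\log(1/\rho)$, Theorem 4(b) completes the proof. ∎

## 7 Conclusion

We determined the minimax time needed to learn under worst-case Byzantine executions on any directed network, up to a universal constant factor and a delay of at most $n$. For the hardest observation models, the rest of the network shortens an agent's learning time by more than a constant factor only after a burn-in. This burn-in is set by a random disjoint-paths process. After it, the error decays at a rate set by the least informative cut of size $2f$.

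Three questions remain open. Against causal adversaries, our bounds on the burn-in differ by a factor of up to $\log(f+2)$. For an individual observation model, our bounds match only at high confidence. Finally, our polynomial-time rule is compared with the optimum for slightly more faults, and we do not know whether the optimum for the same $f$ can be attained in polynomial time.

## References

1. L. Su and N. H. Vaidya. Defending non-Bayesian learning against adversarial attacks. arXiv:1606.08883, 2016.
2. A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi. Non-Bayesian social learning. *Games and Economic Behavior*, 76, 2012.
3. A. Nedić, A. Olshevsky, and C. A. Uribe. Fast convergence rates for distributed non-Bayesian learning. *IEEE Trans. Automatic Control*, 62, 2017.
4. S. Shahrampour, A. Rakhlin, and A. Jadbabaie. Distributed detection: finite-time analysis and impact of network topology. *IEEE Trans. Automatic Control*, 61, 2016.
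5. A. Lalitha, T. Javidi, and A. D. Sarwate. Social learning and distributed hypothesis testing. *IEEE Trans. Information Theory*, 64, 2018.
6. P. Vyavahare, L. Su, and N. H. Vaidya. Distributed learning with adversarial agents under relaxed network condition. arXiv:1901.01943, 2019.
7. A. Mitra, J. A. Richards, and S. Sundaram. A new approach to distributed hypothesis testing and non-Bayesian learning: improved learning rate and Byzantine-resilience. arXiv:1907.03588, 2019.
8. X. Ren, J. Yan, and Y. Mo. Binary hypothesis testing with Byzantine sensors: fundamental tradeoff between security and efficiency. *IEEE Trans. Signal Processing*, 66, 2018.
9. A. Mallick and I. Chebolu. What information survives authenticated Byzantine communication? arXiv:2611.30473, 2026.
10. A. Pensia, V. Jog, and P.-L. Loh. The sample complexity of simple binary hypothesis testing. arXiv:2403.16981, 2024.
11. S. Vallinayagam, A. Pensia, and V. Jog. On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741, 2026.
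12. D. Dolev. The Byzantine generals strike again. *Journal of Algorithms*, 3, 1982.
13. Y. Baraud and L. Birgé. Rho-estimators revisited: general theory and applications. *Annals of Statistics*, 46, 2018.
14. D. R. Karger and C. Stein. A new approach to the minimum cut problem. *Journal of the ACM*, 43, 1996.
15. D. R. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Mathematical Programming*, 82, 1998.
16. J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. *Journal of the ACM*, 54, 2007.
17. J. Oxley. *Matroid Theory*, 2nd ed. Oxford University Press, 2011.
18. A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
19. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
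20. H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20, 1992.
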